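# Exact GMRES factors of single-sided and two-sided all-at-once τ-preconditioning for generic data, under refinement in one spatial direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [X. Lin, J. Dong and S. Hon, arXiv preprint, April 2024], the GMRES residual for a single-sided τ-preconditioner is bounded by a constant times the residual for its two-sided version. We determine how far this comparison can be improved in the following regime. One spatial grid is refined, the other grids are fixed, the right-hand sides converge to a generic square integrable function, and the iteration number tends to infinity after the mesh limit. If $\beta\in(1,2)$ is the fractional order in the refined direction, the residuals of unrestarted GMRES have the exact convergence factors
$$
\rho_{\rm OS}=\tan\frac{\pi\beta}{4(2+\beta)}\tan\frac{\pi(2-\beta)}{4(2+\beta)},\qquad
\rho_{\rm TS}=\tan\frac{\pi\beta}{8}\tan\frac{\pi(2-\beta)}{8}
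$$
for the single-sided and two-sided methods, respectively. In particular, $\rho_{\rm OS}<\frac49\rho_{\rm TS}$. In the same regime, the Euclidean error has factor exactly $\rho_{\rm TS}$ for the two-sided method and at most $\frac2\pi\rho_{\rm TS}$ for the single-sided method. The proofs continue the resolvent through the essential spectrum onto a second Riemann sheet.

**Key words:** GMRES, τ-preconditioner, convergence factor, lower bound, analytic continuation

**Mathematics Subject Classification:** 65F10; 65F08; 35R11; 30E10

## 1 Introduction

Consider the non-local evolutionary equation
$$
\partial_t^\alpha u=\sum_{i=1}^d c_i\frac{\partial^{\beta_i}u}{\partial|x_i|^{\beta_i}}+f,\qquad 0<\alpha<1,\quad 1<\beta_i<2,\quad c_i>0, \tag{1.1}
$$
on a box, with zero boundary values, a Caputo derivative in time and Riesz derivatives in space. Discretizing all time levels together gives a linear system $\mathbf A\mathbf u=\mathbf f$.

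A fast preconditioner $\mathbf P$ is obtained by replacing the spatial Toeplitz matrices with the τ-matrices analyzed in [4]. In [2, 3], such preconditioners are split as $\mathbf P=\mathbf P_l\mathbf P_r$ and applied on both sides. Lin, Dong and Hon [1] apply $\mathbf P$ on the left only. Their Theorem 3 states that the single-sided and two-sided GMRES residuals satisfy
$$
\|\mathbf r_k\|_2\le C\|\hat{\mathbf r}_k\|_2, \tag{1.2}
$$
with $C$ independent of the grids. Lin and Ng use the same comparison for variable coefficients [5, Lemma 3.3]. This argument can only give the single-sided method the rate of the two-sided one. Matalon and Spillane [6] construct systems for which changing the inner product, or the position of the preconditioner, changes the GMRES curve arbitrarily. Their constructions do not determine what happens for (1.1).

We show that (1.2) loses an exponential factor, and we compute that factor. We refine one spatial direction, keep all other grids fixed, and pass to the mesh limit for each $k$. The data are assumed generic, meaning that the limiting solution has the usual boundary singularity of order $\beta/2$. This covers every nonnegative limiting right-hand side other than zero. Under these assumptions, Theorem 8 gives two results.

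1. The residual factors are exactly $\rho_{\rm OS}$ and $\rho_{\rm TS}$. The latter is the Chebyshev factor for condition number $1+\sin(\pi\beta/2)$. The single-sided method beats it, although the two preconditioned matrices are similar.
2. The gain persists when both iterates are compared with the discrete solution in the same Euclidean norm.

The lower bounds restrict every mesh-independent estimate, in every dimension. We do not claim upper bounds for simultaneous refinement of all grids.

Several of our tools have precedents. Acceleration of a Neumann series by conformal mapping is classical; see [7]. Costin and Dunne [8] use maps of several Riemann sheets and prove optimality over a class of analytic functions. Lemma 4 uses that idea, whereas our lower bounds concern one given operator and one given right-hand side. Separating boundary singularities by the Mellin transform follows Kondrat'ev [9]. Continuation through an essential spectrum caused by corners appears in the study of plasmonic resonances [10].

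Section 2 describes the system and its mesh limit. Section 3 continues the resolvent and proves the upper bounds. Section 4 proves the lower bounds and the main theorem. Section 5 lists values of the factors, and Section 6 concludes.

## 2 The all-at-once system and its mesh limit

### 2.1 Discretization and preconditioners

For an order $\beta\in(1,2)$, put
$$
a=\frac{\beta-1}2,\qquad \sigma=\sin\frac{\pi\beta}2,\qquad \kappa=\frac{\Gamma(1+\beta)\sigma}{\pi},\qquad \eta=\frac{\sqrt3}2 .
$$
Let $\mathbf W_m=[w_{|i-j|}]_{i,j=1}^m$. We assume the following in each spatial direction.

**Property 1.** (i) $w_k\le w_{k+1}\le0$ for $k\ge1$; (ii) $w_0+2\sum_{k\ge1}w_k=0$; (iii) $k^{1+\beta}w_k\to-\kappa$.

This implies Property 1 of [1], and it holds for all three schemes treated there (see the Appendix). The matrix $\tau(\mathbf W_m)-\mathbf W_m$ has $(i,j)$ entry $|w_l|$ if $l=\min\{i+j,2m+2-i-j\}<m$, and zero otherwise. By [1, Lemma 4 and Proposition 1], with $h=1/(m+1)$,
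$$
\tfrac12\tau(\mathbf W_m)\preceq\mathbf W_m\preceq\tfrac32\tau(\mathbf W_m),\qquad h^{-\beta}\tau(\mathbf W_m)\succeq c\,\mathbf I, \tag{2.1}
$$
where $c>0$ is independent of $m$.

Let $\mathbf B$ be the Kronecker sum of the matrices $c_ih_i^{-\beta_i}\mathbf W_{m_i}$ for the $d$ directions. Let $\mathbf B_\tau$ be $\eta$ times the corresponding sum of τ-matrices. The L1 time matrix $\mathbf T\in\mathbb R^{N\times N}$ has nonpositive off-diagonal entries, and $\mathbf T+\mathbf T^{\rm T}\succ0$ [1, Lemma 6]. The matrices of [1] are
$$
\mathbf A=\mathbf B\otimes\mathbf I+\mathbf I\otimes\mathbf T,\qquad
\mathbf P=\mathbf B_\tau\otimes\mathbf I+\mathbf I\otimes\mathbf T,\qquad
\mathbf P_r=\mathbf B_\tau^{1/2}\otimes\mathbf I,\qquad \mathbf P_l=\mathbf P\mathbf P_r^{-1}.
$$

We let $m=m_1\to\infty$, fix $N,m_2,\dots,m_d$, and write $\beta=\beta_1$ and $n=Nm_2\cdots m_d$. After rescaling $x_1$ to $(0,1)$ and dividing the system by a constant,
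$$
\begin{aligned}
\mathbf A&=h^{-\beta}\mathbf W_m\otimes\mathbf I_n+\mathbf I_m\otimes T_A,\\
\mathbf P&=\eta h^{-\beta}\tau(\mathbf W_m)\otimes\mathbf I_n+\mathbf I_m\otimes T_P,\\
\mathbf P_r^2&=\eta h^{-\beta}\tau(\mathbf W_m)\otimes\mathbf I_n+\mathbf I_m\otimes T_R .
\end{aligned}
$$
The real matrices $T_A,T_P,T_R$ are independent of $m$ and have positive semidefinite symmetric parts. The matrix $T_R$ is symmetric.

Throughout, GMRES is unrestarted, starts from zero and uses exact arithmetic. Put $\mathbf X=\mathbf I-\eta\mathbf P^{-1}\mathbf A$. At step $k$, the single-sided and two-sided methods minimize, respectively,
$$
\|p(\mathbf X)\mathbf P^{-1}\mathbf f\|_2\qquad\text{and}\qquad\|\mathbf P_r\,p(\mathbf X)\mathbf P^{-1}\mathbf f\|_2 \tag{2.2}
$$
over real polynomials with $\deg p\le k$ and $p(1)=1$. For either method, the error in $\mathbf u$ is $p(\mathbf X)\mathbf u$.

### 2.2 The limit operators

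Write $L^2=L^2(0,1)^n$, with norm $\|\cdot\|$ and bilinear pairing $\langle y,g\rangle=\int y^{\rm T}g$. Let $V$ consist of the functions in $H^{\beta/2}(\mathbb R)^n$ that vanish outside $(0,1)$. The space $C_c^\infty(0,1)^n$ is dense in $V$.

Let $\mathcal B:V\to V'$ be the restriction of $(-\Delta)^{\beta/2}$. Its quadratic form is
$$
\langle\mathcal By,\bar y\rangle=\frac\kappa2\iint_{\mathbb R^2}\frac{|y(x)-y(x')|^2}{|x-x'|^{1+\beta}}\,dx\,dx'.
$$
Let $\mathcal K$ and $\mathcal K_0$ be the integral operators on $(0,1)$ with kernels
$$
K=\kappa\min\{x+x',2-x-x'\}^{-1-\beta},\qquad K_0=\kappa(x+x'-2xx')^{-1-\beta}.
$$
Define
$$
\mathcal A=\mathcal B+T_A,\qquad \mathcal P=\eta(\mathcal B+\mathcal K)+T_P,\qquad \mathcal R=\eta(\mathcal B+\mathcal K)+T_R .
$$
We use the variables $\delta=x(1-x)$ and $s=\log\frac{x}{1-x}$. Thus $dx=\delta\,ds$ and $\delta\asymp e^{-|s|}$. Put
$$
\tilde v(\mu)=\int_{\mathbb R}v(s)e^{-\mu s}ds,\qquad \omega(\mu)=\frac{\Gamma(a+1+\mu)\Gamma(a+1-\mu)}{\pi}.
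$$
The first two parts of the next lemma are classical Mellin computations.

**Lemma 1.** Write $y=\delta^av(s)$.

(i) The map $y\mapsto v$ is an isomorphism from $V$ onto $H^{\beta/2}(\mathbb R)^n$. On $\operatorname{Re}\mu=0$, the transforms of $\delta^{a+1}\mathcal By$ and $\delta^{a+1}\mathcal K_0y$ are $\omega(\mu)\cos(\pi\mu)\tilde v(\mu)$ and $\sigma\omega(\mu)\tilde v(\mu)$.

(ii) For $x>0$ and $|\operatorname{Re}\nu|<a+1$,
$$
(-\Delta)^{\beta/2}x_+^{a+\nu}=\omega(\nu)\cos(\pi\nu)\,x^{\nu-a-1},\qquad
\kappa\int_0^\infty\frac{t^{a+\nu}\,dt}{(x+t)^{1+\beta}}=\sigma\omega(\nu)\,x^{\nu-a-1}.
$$

(iii) The map $v\mapsto\delta^{a+1}(\mathcal K_0-\mathcal K)y$ is compact on $L^2(ds)$ and on $L^2(e^{\beta|s|}ds)$.

**Proof.** For $|\operatorname{Re}\mu|<a+1$, Euler's beta integral and the reflection formula give
$$
\kappa\int_{\mathbb R}\frac{e^{-\mu s}\,ds}{(2\cosh\frac s2)^{1+\beta}}=\sigma\omega(\mu),\qquad
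-\kappa\int_{\mathbb R}\frac{e^{-\mu s}\,ds}{|2\sinh\frac s2|^{1+\beta}}=\omega(\mu)\cos\pi\mu .
$$
The first identity holds for $\beta>-1$. The second holds for $-1<\beta<0$, in which range $(-\Delta)^{\beta/2}$ has kernel $-\kappa|x-x'|^{-1-\beta}$. Moreover,
$$
x-x'=2\sqrt{\delta\delta'}\sinh\tfrac{s-s'}2,\qquad x+x'-2xx'=2\sqrt{\delta\delta'}\cosh\tfrac{s-s'}2 .
$$
This proves the formula for $\mathcal K_0$. For $v\in C_c^\infty$ and $-1<\beta<0$, it also gives
$$
\int|\xi|^\beta\,\mathcal Fy(\xi)^{\rm T}\mathcal Fy(-\xi)\,d\xi=\int\omega(it)\cosh(\pi t)\,\tilde v(it)^{\rm T}\tilde v(-it)\,dt,
$$
where $\mathcal F$ is the Fourier transform. For fixed $v$, both sides are holomorphic in $\operatorname{Re}\beta>-1$, so the identity holds for $1<\beta<2$. Stirling's formula gives $\omega(it)\cosh\pi t\asymp(1+|t|)^\beta$. Polarization and density now prove (i).

The substitution $x=e^s$ gives (ii) in the same way. For the first identity, one continues in $(\beta,a+\nu)$ within the convex region $-1<\operatorname{Re}(a+\nu)<\operatorname{Re}\beta$.

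If $x+x'\le1$, then $K/K_0=(1-2xx'/(x+x'))^{1+\beta}$. Together with the symmetry $x\mapsto1-x$, this gives $0\le K_0-K\le12\,\delta'K_0$ everywhere. The kernel in (iii) is therefore bounded by $Ce^{-|s'|-(a+1)|s-s'|}$. Since $a+1>\beta/2$, it is Hilbert–Schmidt on both spaces. ∎

In particular, $\mathcal K:V\to V'$ is bounded, and Hardy's inequality holds:
$$
\|\delta^{-\beta/2}y\|=\|v\|_{L^2(ds)}\le C\|y\|_V. \tag{2.3}
$$

### 2.3 Passage to the limit

Identify $\mathbf v\in\mathbb R^{mn}$ with the step function equal to its $i$th block on $((i-1)h,ih]$ and zero elsewhere. Its $L^2$ norm is $\|\mathbf v\|_h=h^{1/2}\|\mathbf v\|_2$.

From now on, assume that $\mathbf f\to f$ in $L^2$. This holds, for example, when a continuous source and a continuous initial value are sampled.

**Lemma 2.** The operators $\mathcal A,\mathcal P,\mathcal R$ are coercive on $V$. Equip $V$ with the equivalent norm $\|y\|_V^2=\langle\mathcal Ry,\bar y\rangle$, and put
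$$
X=I-\eta\mathcal P^{-1}\mathcal A,\qquad r=\mathcal P^{-1}f,\qquad u=\mathcal A^{-1}f .
$$
For every real polynomial $p$, as $m\to\infty$,
$$
p(\mathbf X)\mathbf P^{-1}\mathbf f\to p(X)r\quad\text{and}\quad p(\mathbf X)\mathbf u\to p(X)u\quad\text{in }L^2,
$$
and $\|\mathbf P_r\,p(\mathbf X)\mathbf P^{-1}\mathbf f\|_h\to\|p(X)r\|_V$.

**Proof.** Put $[\mathbf v]^2=h^{1-\beta}\mathbf v^{\rm T}(\mathbf W_m\otimes\mathbf I)\mathbf v$. Let $(\mathbf Z,\mathcal Z)$ be any of $(\mathbf A,\mathcal A)$, $(\mathbf P,\mathcal P)$, $(\mathbf P_r^2,\mathcal R)$. By (2.1), the forms $h\mathbf y^{\rm T}\mathbf Z\mathbf v$ are uniformly bounded and coercive in $[\cdot]$. Write $\mathbf v\rightharpoonup v$ if $[\mathbf v]$ is bounded and $\mathbf v\to v$ in $L^2$.

*Compactness.* Property 1 gives $\sum_{k\ge1}|w_k|(1-\cos k\theta)\ge c|\theta|^\beta$ on $[-\pi,\pi]$. Parseval's identity then gives
$$
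\|\mathbf v(\cdot+t)-\mathbf v\|^2_{L^2(\mathbb R)}\le C(|t|+h)^\beta[\mathbf v]^2 .
$$
By the Kolmogorov–Riesz theorem, every sequence with bounded $[\mathbf v]$ has a subsequence with $\mathbf v\rightharpoonup v$.

*Consistency.* Extend $\mathbf v$ by zero. With $i=\lceil x/h\rceil$ and $j=\lceil x'/h\rceil$, define
$$
D_m\mathbf v=\Big(\frac{|w_{|i-j|}|}{2h^{1+\beta}}\Big)^{1/2}(\mathbf v_i-\mathbf v_j),\qquad
Dv=\Big(\frac{\kappa}{2|x-x'|^{1+\beta}}\Big)^{1/2}(v(x)-v(x')).
$$
Property 1(ii) gives $\|D_m\mathbf v\|_{L^2(\mathbb R^2)}=[\mathbf v]$. Suppose $\mathbf v\rightharpoonup v$. By Property 1(iii), every subsequence has a further subsequence on which $D_m\mathbf v\to Dv$ almost everywhere. Hence $v\in V$ and $D_m\mathbf v\to Dv$ weakly.

Let $\boldsymbol\varphi$ be the samples of $\varphi\in C_c^\infty(0,1)^n$. Then $D_m\boldsymbol\varphi\to D\varphi$ strongly, by dominated convergence. A majorant is $C|x-x'|^{-(1+\beta)/2}\min\{1,|x-x'|\}$, restricted to the set where $x$ or $x'$ lies in $(0,1)$.

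The step kernel of $h^{-1-\beta}(\tau(\mathbf W_m)-\mathbf W_m)$ is uniformly bounded when one variable lies near $\operatorname{supp}\varphi$, and it tends to $K$ almost everywhere. Consequently,
$$
h\boldsymbol\varphi^{\rm T}\mathbf Z\mathbf v\to\langle\mathcal Zv,\varphi\rangle,\qquad h\mathbf v^{\rm T}\mathbf Z\boldsymbol\varphi\to\langle\mathcal Z\varphi,v\rangle. \tag{2.4}
$$
Taking $\mathbf v=\boldsymbol\varphi$ and using density proves coercivity.

*Induction.* Say that $\mathbf v$ converges strongly to $v$ if $\mathbf v\rightharpoonup v$ and $\limsup[\mathbf v-\boldsymbol\varphi]\le C\|v-\varphi\|_V$ for all test functions $\varphi$. In that case, (2.4) and density give $h\mathbf y^{\rm T}\mathbf Z\mathbf v\to\langle\mathcal Zv,y\rangle$ whenever $\mathbf y\rightharpoonup y$.

Let $\mathbf Z\mathbf y=\mathbf b$, where $(\mathbf b,b)$ is either $(\mathbf f,f)$ or $(\mathbf A\mathbf v,\mathcal Av)$ with $\mathbf v$ strongly convergent. Then $[\mathbf y]$ is bounded. By (2.4), its only possible limit is $y=\mathcal Z^{-1}b$, so $\mathbf y\rightharpoonup y$. Also,
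$$
h\mathbf y^{\rm T}\mathbf Z\mathbf y=h\mathbf y^{\rm T}\mathbf b\to\langle\mathcal Zy,y\rangle .
$$
Expanding the form at $\mathbf y-\boldsymbol\varphi$ shows that $\mathbf y$ converges strongly. Induction on $\deg p$ finishes the proof. ∎

## 3 Continuation of the resolvent and upper bounds

### 3.1 The second sheet

Put $z=z(\nu)=1+\sigma^{-1}\cos\pi\nu$ and
$$
L_\nu=\eta^{-1}\mathcal P(I-zX)=\mathcal B-\frac{\cos\pi\nu}{\sigma}\mathcal K+zT_A+\frac{1-z}{\eta}T_P .
$$
Then $z(1-a)=0$, $z(1/2)=1$ and $L_{1/2}=\mathcal A$. We study
$$
U(\nu)=(I-zX)^{-1}r=\eta^{-1}L_\nu^{-1}f .
$$

Let $\Sigma=\{|\operatorname{Re}\nu|<\beta/2\}$, and let $H^2(\Sigma)$ be the Hardy space of this strip. By the Paley–Wiener theorem, $v\mapsto\tilde v$ identifies $L^2(e^{\beta|s|}ds)$ with $H^2(\Sigma)$. In particular, $g\in L^2$ if and only if the transform of $\delta^{a+1}g$ belongs to $H^2(\Sigma)^n$. Define the Hilbert space
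$$
\mathcal D=\{\delta^av:\ (2+\mu)^\beta\,\tilde v(\mu)\in H^2(\Sigma)^n\}\subset V .
$$
Inverting the transform on the two boundary lines gives
$$
|y(x)|\le C\delta^{a+\beta/2}\|y\|_{\mathcal D}. \tag{3.1}
$$
Fix a smooth function $\chi$ equal to $1$ for $x\le1/4$ and to $0$ for $x\ge1/2$. For $c=(c',c'')\in\mathbb C^{2n}$, define on $(0,1)$
$$
S_\nu c=x^{a+\nu}\chi(x)c'+(1-x)^{a+\nu}\chi(1-x)c''.
$$
This function lies in $V$ when $\operatorname{Re}\nu>0$. It lies in $L^2$ on the larger range $\operatorname{Re}\nu>-\beta/2$. The difference between these ranges produces the two convergence factors.

**Proposition 3.**

(i) $U$ is meromorphic in $0<\operatorname{Re}\nu<2$ with values in $V$, and $U(2-\nu)=U(\nu)$.

(ii) With values in $L^2$, it extends meromorphically to $-\beta/2<\operatorname{Re}\nu<2+\beta/2$. In $\Sigma$,
$$
U(\nu)=y(\nu)+S_\nu c(\nu), \tag{3.2}
$$
where $y(\nu)\in\mathcal D$ and $c(\nu)\in\mathbb C^{2n}$ are meromorphic, and holomorphic at $1/2$. Both $\mathcal A$ and $\mathcal A^{\rm T}$ map $\mathcal D$ isomorphically onto closed subspaces of $L^2$ of codimension $2n$.

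(iii) There is a locally finite set $\mathcal E_0\subset\Sigma$ such that, for $\nu\in\Sigma\setminus\mathcal E_0$ and $0\le\theta<2\operatorname{Re}\nu/\beta$,
$$
|\langle(I-zX)^{-1}v,g\rangle|\le C\|v\|^\theta\|v\|_V^{1-\theta}\|g\|\qquad(v\in V,\ g\in L^2). \tag{3.3}
$$
The constant is locally bounded in $(\nu,\theta)$.

**Proof.** We use the analytic Fredholm theorem [11, Theorem C.8]. It states that a holomorphic family of Fredholm operators on a connected open set has a meromorphic inverse if it is invertible at one point.

By Lemma 1(i), $L_\nu^0=\mathcal B-\sigma^{-1}\cos(\pi\nu)\mathcal K_0$ acts on transforms as multiplication by
$$
\omega(\mu)(\cos\pi\mu-\cos\pi\nu). \tag{3.4}
$$
By Lemma 1(iii) and the compact embedding $V\subset L^2$, the difference $L_\nu-L_\nu^0$ is compact both from $V$ to $V'$ and from $\mathcal D$ to $L^2$.

If $0<\operatorname{Re}\nu<2$, then $\cos\pi\nu\notin[1,\infty)$, so $L_\nu^0:V\to V'$ is invertible. Thus $L_\nu$ is Fredholm of index zero. It is invertible at $1/2$, which proves (i).

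By Stirling's formula, (3.4) divided by $(2+\mu)^\beta$ is bounded for $\mu\in\Sigma$. Hence every $L_\nu$ is bounded from $\mathcal D$ to $L^2$. For $\nu\in\Sigma$, this quotient equals $(\mu^2-\nu^2)/(2+\mu)^2$ times a bounded holomorphic function with bounded reciprocal. So $L^0_\nu$ is injective, and its range consists of the transforms vanishing at $\pm\nu$, counted with multiplicity. Therefore $L_\nu:\mathcal D\to L^2$ is Fredholm of index $-2n$.

Lemma 1(ii) gives, on $(0,1)$,
$$
\begin{aligned}
(-\Delta)^{\beta/2}(\chi x_+^{a+\nu})&=\omega(\nu)\cos(\pi\nu)x^{\nu-a-1}+O(1),\\
\mathcal K(\chi x^{a+\nu})&=\sigma\omega(\nu)x^{\nu-a-1}+O(1),
\end{aligned} \tag{3.5}
$$
with remainders holomorphic in $\nu\in\Sigma$. For the first line, note that $(1-\chi)x_+^{a+\nu}$ is smooth and $\operatorname{Re}(a+\nu)<\beta$. For the second, the kernel $\kappa(x+x')^{-1-\beta}-\chi(x')K(x,x')$ is bounded on $(0,1)^2$, and the remaining integral over $x'>1$ converges.

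The singular terms in (3.5) cancel in $L_\nu S_\nu c$, and the same happens at $x=1$. Thus
$$
\widetilde L_\nu:\mathcal D\times\mathbb C^{2n}\to L^2,\qquad (y,c)\mapsto L_\nu y+L_\nu S_\nu c,
$$
with the last term computed pointwise, is a holomorphic Fredholm family of index zero on $\Sigma$.

If $\widetilde L_{1/2}(y,c)=0$, coercivity gives $y+S_{1/2}c=0$. Since $\beta>1$, (3.1) forces $c=0$, and then $y=0$. So $\widetilde L_{1/2}$ is invertible and $\widetilde L_\nu^{-1}$ is meromorphic.

Suppose $\operatorname{Re}\nu>0$ and $\widetilde L_\nu$ is invertible. Then $L_\nu:V\to V'$ has dense range and index zero, so it is invertible too. Hence (3.2) holds there with $(y,c)=\eta^{-1}\widetilde L_\nu^{-1}f$. This formula extends $U$ to $\Sigma$, and the symmetry in (i) extends it to $2-\Sigma$. The whole argument also applies with $T_A,T_P$ transposed. This proves (ii).

Let $\mathcal E_0$ consist of the poles of $\widetilde L_\nu^{-1}$ and of its counterpart with transposed matrices. We have
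$$
\langle(I-zX)^{-1}v,g\rangle=\eta^{-1}\langle v,\mathcal P^{\rm T}(L_\nu^{\rm T})^{-1}g\rangle .
$$
The operator $\mathcal P^{\rm T}=\eta L_{1-a}^{\rm T}$ is bounded from $\mathcal D$ to $L^2$. Decompose $(L_\nu^{\rm T})^{-1}g$ as in (3.2) and apply (3.5). The modulus of the pairing is then at most
$$
C\|g\|\Big(\|v\|+\int_0^1|v|\,\delta^{\operatorname{Re}\nu-a-1}dx\Big).
$$
Since $\theta<2\operatorname{Re}\nu/\beta$, the Cauchy–Schwarz inequality bounds the integral by $C\|\delta^{-\beta(1-\theta)/2}v\|$. Hölder's inequality and (2.3) give (3.3). ∎

By (3.1) and (3.2), the function $u/\delta^{\beta/2}$ has limits at $0$ and $1$. Together they form the vector $\eta c(1/2)$.

**Definition.** The right-hand side $f$ is *generic* if at least one of these limits is nonzero.

**Remark 1.** The nongeneric data form the closed subspace $\mathcal A\mathcal D$, which has codimension $2n$. Every entrywise nonnegative $f\ne0$ is generic. To see this, write
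$$
u=\int_0^\infty e^{-tT_A}e^{-t\mathcal B}f\,dt .
$$
The off-diagonal entries of $T_A$ are nonpositive, so $e^{-tT_A}$ is nonnegative with positive diagonal. The kernel of $e^{-t\mathcal B}$ is nonnegative, and for $1\le t\le2$ it is at least a positive constant times $(\delta\delta')^{\beta/2}$ [12, Theorem 1.1]. Thus some component of $u/\delta^{\beta/2}$ is bounded below by a positive constant.

### 3.2 Construction of residual polynomials

For $\gamma\in\{0,\beta/2\}$, put $\xi(\nu)=\cos\frac{\pi(1-\nu)}{2(1+\gamma)}$ and
$$
\phi_\gamma(\nu)=\frac{\xi(1-a)-\xi(\nu)}{\xi(1-a)+\xi(\nu)}=\tan\frac{\pi(1-\nu+a)}{4(1+\gamma)}\,\tan\frac{\pi(1-\nu-a)}{4(1+\gamma)} .
$$
The function $\xi$ maps the strip $-\gamma<\operatorname{Re}\nu<2+\gamma$, with $\nu$ and $2-\nu$ identified, conformally onto the right half-plane. So $\phi_\gamma$ maps the same quotient onto the unit disc. Moreover,
$$
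\phi_\gamma(1-a)=0,\quad \phi_0(\tfrac12)=\rho_{\rm TS},\quad \phi_{\beta/2}(\tfrac12)=\rho_{\rm OS},\quad
\phi_{\beta/2}(-\tfrac12)=\rho_*:=\tan\frac{\pi(4-\beta)}{4(2+\beta)} .
$$
Convexity of the tangent, together with $\tan t\ge t$ and $(2+\beta)(4-\beta)\ge8$, gives
$$
\rho_{\rm OS}\le\frac{4}{(2+\beta)^2}\rho_{\rm TS}<\frac49\rho_{\rm TS},\qquad \frac{\rho_{\rm OS}}{\rho_*}\le\frac2\pi\rho_{\rm TS}. \tag{3.6}
$$

**Lemma 4.** For every real $f\in L^2$, there are real polynomials $p_k,\hat p_k$ of degree at most $k$, equal to $1$ at $1$, such that
$$
\limsup_{k\to\infty}\|p_k(X)r\|^{1/k}\le\rho_{\rm OS},\qquad \limsup_{k\to\infty}\|\hat p_k(X)r\|_V^{1/k}\le\rho_{\rm TS}.
$$

**Proof.** Use $\gamma=\beta/2$ for the $L^2$ norm and $\gamma=0$ for the $V$ norm. Put $\rho=\phi_\gamma(1/2)$. By Proposition 3, $U$ is a meromorphic function of $w=\phi_\gamma(\nu)$ in the unit disc, with values in the chosen space, and it is regular at $\rho$. The function $z$ is holomorphic in $w$ and vanishes at $0$. Also, $1-z$ has a simple zero at $\rho$.

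Fix $R\in(\rho,1)$. Choose a polynomial $q$ with $q(\rho)\ne0$ that cancels all poles of $U$ and of $1/(1-z)$ in $|w|\le R$, other than $\rho$. Expand
$$
\frac{q(w)}{1-z(w)\zeta}=\sum_{k\ge0}F_k(\zeta)w^k .
$$
Since $z$ vanishes at $w=0$, each $F_k$ is a polynomial of degree at most $k$.

The vector $F_k(X)r$ is the $k$th Taylor coefficient of $qU$, so its norm is $O(R^{-k})$. The simple pole at $\rho$ gives $|F_k(1)|\sim C\rho^{-k}$ with $C>0$. Therefore $F_k/F_k(1)$ has residual $O((\rho/R)^k)$. Taking real parts of its coefficients does not increase this residual. Letting $R\to1$ proves the claim for the minimizing polynomials. ∎

## 4 Lower bounds and the convergence behavior of GMRES

Throughout this section, $f$ is generic.

### 4.1 A contour estimate

The function $U$ is not even in $\Sigma$. Otherwise, (3.1) and (3.2) would give $S_\nu c(\nu)-S_{-\nu}c(-\nu)=O(\delta^{a+\beta/2})$ for real $\nu\ne1/2$ near $1/2$. This forces $c(\pm\nu)=0$, and hence $c(1/2)=0$.

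Call $g\in L^2$ *admissible* if
$$
J(\nu)=\langle U(\nu)-U(-\nu),g\rangle
$$
is not identically zero. Every $g$ outside some closed hyperplane is admissible. Fix such a $g$. For a polynomial $p$ of degree at most $k$, put
$$
r_p=p(X)r,\qquad \check p(\nu)=p(1/z),\qquad Q(\nu)=\langle(I-zX)^{-1}r_p,g\rangle .
$$
Then
$$
Q(\nu)=\check p(\nu)\langle U(\nu),g\rangle+\langle p_z(X)r,g\rangle,\qquad p_z(\zeta)=\frac{p(\zeta)-p(1/z)}{1-z\zeta}. \tag{4.1}
$$
The last pairing is a polynomial in $1/z$, so it is even in $\nu$. Hence $Q$ extends meromorphically to $\Sigma$, and
$$
Q(\nu)-Q(-\nu)=\check p(\nu)J(\nu). \tag{4.2}
$$
In particular, $r_p=0$ implies $p=0$.

Let $\mathcal E\subset\Sigma$ consist of $\mathcal E_0$, the zeros of $J$ and of $z$, and the negatives of all these points. It is locally finite and independent of $p$. Let $\Theta$ be a circle centered at $1/2$. Choose it so that its closed disc lies in $1/4<\operatorname{Re}\nu<\beta/2$ and meets $\mathcal E$ at most at the center. Put
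$$
\|p\|_*=\max_\Theta|\check p|\ge|p(1)| .
$$
The image of this disc under $1/z$ contains a disc about $1$. Bernstein's growth inequality therefore gives $|p(\zeta)|\le C_0^k\|p\|_*$ for $|\zeta|\le\|X\|_{V\to V}+1$, with $C_0$ independent of $p$ and $k$. If $|\operatorname{Im}\nu|\ge1$, then $|z|\ge10$. Cauchy's formula for functions of $X$ gives
$$
\|r_p\|_V\le CC_0^k\|p\|_*,\qquad |\check p(\nu)|+\|p_z(X)r\|_V\le CC_0^k\|p\|_*\quad(|\operatorname{Im}\nu|\ge1). \tag{4.3}
$$

**Lemma 5.** Let $\Lambda=\{\gamma(t)+it:t\in\mathbb R\}$ avoid $\mathcal E$, where $\gamma$ is Lipschitz and $0<\gamma(t)\le\gamma_1<\beta/2$. Let $\Phi$ be holomorphic near the strip $-\gamma_1\le\operatorname{Re}\nu\le2+\gamma_1$. Assume that on this strip, for some $\epsilon>0$,
$$
\Phi(2-\nu)=\Phi(\nu),\qquad \Phi(1-a)=0,\qquad |\Phi(\nu)|\le Ce^{-\epsilon(\operatorname{Im}\nu)^2}.
$$
For every $\ell>0$, there are a compact arc $\Lambda'\subset\Lambda$ and a constant $C$, independent of $k\ge1$ and $p$, with the following property. Put
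$$
\mathcal N=\max_{\nu\in\Lambda',\,\pm}|Q(\nu)|\,|\Phi(\pm\nu)|^k+e^{-\ell k}\|p\|_* .
$$

(i) If $\gamma_1\le1/4$, then $|\check p(\mu)|\,|\Phi(\mu)|^k\le C\mathcal N$ for $\mu\in\Theta$.

(ii) If $\Lambda$ is a vertical line to the right of $\Theta$, then for $\mu\in\Theta$,
$$
\Big|\check p(\mu)-\frac{Q(\mu)}{J(\mu)}\Big|\,|\Phi(\mu)|^k+|Q(\mu)|\,|\Phi(-\mu)|^k\le C\mathcal N .
$$

**Proof.** Choose $Y\ge1$ so that $|\Phi|\le e^{-\ell}/C_0$ for $|\operatorname{Im}\nu|\ge Y$. We may also arrange that the horizontal sides of the rectangle $|\operatorname{Re}\nu|\le\gamma_1$, $|\operatorname{Im}\nu|\le Y$ avoid $\mathcal E$. Let $\Lambda'$ be the part of $\Lambda$ in this rectangle.

In the closed right half of the rectangle, the poles of $Q/J$ lie in $\mathcal E$, and their orders are bounded independently of $p$. Away from $1-a$, this follows from (4.1). At $1-a$, the function $Q$ is holomorphic by its definition.

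Choose a polynomial $q$ in $(\nu-1)^2$ that vanishes to a sufficiently high fixed order at each point of $\mathcal E$ in the rectangle. Let its only other zeros be the images of these points under $\nu\mapsto2-\nu$. Then $q(\pm\nu)Q(\nu)/J(\nu)$ is holomorphic on the closed right half of the rectangle. Also, $q$ has no zero on $\pm\Theta$.

For $\lambda=\mu$, and in case (ii) also for $\lambda=-\mu$, define
$$
H_\lambda(\nu)=q(\nu)\Phi(\nu)^k\Big(\frac1{\lambda-\nu}+\frac1{2-\lambda-\nu}\Big),\qquad
I_\lambda=\frac1{2\pi i}\int_{-i\infty}^{i\infty}\check p\,H_\lambda\,d\nu .
$$
The function $q\check p\,\Phi^k$ is holomorphic on $0\le\operatorname{Re}\nu\le2$, because $\Phi^k$ cancels the poles of $\check p$ at $1\pm a$. It is invariant under $\nu\mapsto2-\nu$. Cauchy's formula on this strip gives
$$
I_\mu=q(\mu)\check p(\mu)\Phi(\mu)^k,\qquad I_{-\mu}=0. \tag{4.4}
$$

By (4.3), the part of $I_\lambda$ with $|\operatorname{Im}\nu|\ge Y$ is $O(e^{-\ell k}\|p\|_*)$. Since $J$ is odd, (4.2) shows that the remaining part equals
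$$
\frac1{2\pi i}\int_{-iY}^{iY}\frac{Q(\nu)}{J(\nu)}\big(H_\lambda(\nu)+H_\lambda(-\nu)\big)\,d\nu .
$$
Move this path to $\Lambda'$. The two horizontal segments contribute $O(e^{-\ell k}\|p\|_*)$, by (4.1) and (4.3). The arc $\Lambda'$ contributes $O(\mathcal N)$.

In case (i) no pole is crossed, so $I_\mu=O(\mathcal N)$. In case (ii) the only pole crossed is $\nu=\mu$. Its residue gives
$$
I_\mu=\frac{Q(\mu)}{J(\mu)}q(\mu)\Phi(\mu)^k+O(\mathcal N),\qquad
I_{-\mu}=-\frac{Q(\mu)}{J(\mu)}q(-\mu)\Phi(-\mu)^k+O(\mathcal N).
$$
Comparison with (4.4) proves both parts. ∎

### 4.2 The single-sided method

**Proposition 6.** For every $b>0$ and all sufficiently large $k$, every polynomial of degree at most $k$ satisfies
$$
|p(1)|\,\rho_{\rm OS}^k+\|p(X)u\|\,\rho_*^k\le e^{bk}\|p(X)r\| .
$$

**Proof.** Put $\rho_\pm=\min_{\mu\in\Theta}|\phi_{\beta/2}(\pm\mu)|$. As $\Theta$ shrinks, $\rho_+\to\rho_{\rm OS}$ and $\rho_-\to\rho_*$. By (3.6), we may assume $0<\rho_+\le\rho_-$.

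For small $\epsilon>0$, take $\Phi=\phi_{\beta/2}\,e^{\epsilon(\nu-1)^2}$. Let $\Lambda$ be a vertical line to the right of $\Theta$ that avoids $\mathcal E$ and has real part in $(\beta/2-\epsilon,\beta/2)$. On $\Lambda$ we have $|\Phi(\pm\nu)|\le e^{4\epsilon}$, and (3.3) applies with $\theta=1-2\epsilon$. On $\Theta$ we have $|\Phi(\pm\mu)|\ge\rho_\pm$.

Put $Z=\|p\|_*\rho_+^k+\rho_-^k\max_\Theta|Q|$. Lemma 5(ii) and (4.3) give
$$
Z\le Ce^{4\epsilon k}\|r_p\|^{1-2\epsilon}\big(C_0^k\rho_+^{-k}Z\big)^{2\epsilon}+Ce^{-\ell k}\rho_+^{-k}Z .
$$
Choose $\ell$ with $e^{-\ell}<\rho_+$. For large $k$, the last term can be absorbed, so
$$
Z\le C\big(e^4C_0^2\rho_+^{-2}\big)^{\epsilon k/(1-2\epsilon)}\|r_p\| .
$$
The function $Q$ is holomorphic inside $\Theta$. Choose first $\Theta$ and then $\epsilon$ small. The maximum principle gives
$$
|p(1)|\,\rho_{\rm OS}^k+|Q(\tfrac12)|\,\rho_*^k\le Ce^{bk/2}\|r_p\|. \tag{4.5}
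$$

Let $y=p(X)u=\mathcal A^{-1}\mathcal Pr_p$. Then $\langle y,g\rangle=\eta Q(1/2)$, so (4.5) controls $\langle y,g\rangle$ for each fixed admissible $g$. For $g'\in\mathcal A^{\rm T}\mathcal D$, Proposition 3(ii) and the boundedness of $\mathcal P^{\rm T}:\mathcal D\to L^2$ give
$$
|\langle y,g'\rangle|=|\langle r_p,\mathcal P^{\rm T}(\mathcal A^{\rm T})^{-1}g'\rangle|\le C\|r_p\|\,\|g'\| .
$$
Admissible vectors are dense, so $2n$ of them span a complement of $\mathcal A^{\rm T}\mathcal D$. Applying (4.5) to these vectors yields $\|y\|\rho_*^k\le Ce^{bk/2}\|r_p\|$. This proves the claim for large $k$. ∎

### 4.3 The two-sided method

The next result shows that polynomials attaining the two-sided residual factor cannot have a better factor for the Euclidean error.

**Proposition 7.** Let $\deg p_k\le k$ and $p_k(1)=1$. If $\limsup\|p_k(X)r\|_V^{1/k}\le\rho_{\rm TS}$, then $\liminf\|p_k(X)u\|^{1/k}\ge\rho_{\rm TS}$.

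**Proof.** Write $\rho=\rho_{\rm TS}$, $\phi=\phi_0$ and $y_k=p_k(X)u$. Since $y_k=\mathcal A^{-1}\mathcal Pp_k(X)r$, we have $\|y_k\|_V\le\rho^ke^{o(k)}$. Suppose that $\|y_k\|\le\rho^ke^{-ck}$ along a subsequence, for some $c>0$.

From $\eta\,p_k(X)r=(I-X)y_k$ we obtain
$$
\eta Q(\nu)=z^{-1}\langle y_k,g\rangle+(1-z^{-1})\langle(I-zX)^{-1}y_k,g\rangle .
$$
Apply (3.3) with $\theta=\operatorname{Re}\nu$. Along the subsequence,
$$
|Q(\nu)|\le\rho^ke^{o(k)-ck\operatorname{Re}\nu}, \tag{4.6}
$$
uniformly on compact subsets of $\{0<\operatorname{Re}\nu<\beta/2\}\setminus\mathcal E$.

On $-1/4\le\operatorname{Re}\nu\le9/4$, both $\phi$ and $\phi'$ are holomorphic and bounded, and $\phi'/\phi\to0$ as $|\operatorname{Im}\nu|\to\infty$. Also $|\phi|=1$ on the imaginary axis. Hence there is $Y_0$ such that
$$
|\phi(\pm\nu)|\le e^{c\operatorname{Re}\nu/2}\qquad(0\le\operatorname{Re}\nu\le\tfrac14,\ |\operatorname{Im}\nu|\ge Y_0).
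$$
The set $\phi(i[-Y_0,Y_0])$ is a closed arc of the unit circle that omits $-1$. By Runge's theorem, there is a polynomial $\psi$ with $\operatorname{Re}\psi\le-1$ on this arc and $\operatorname{Re}\psi(\rho)\ge0$.

Choose $\gamma_1\in(0,1/4)$ so that the line $\operatorname{Re}\nu=\gamma_1$ avoids $\mathcal E$. Define paths
$$
\Lambda_\epsilon:\quad \operatorname{Re}\nu=\min\{\gamma_1,\ \epsilon+(|\operatorname{Im}\nu|-Y_0)_+\}.
$$
All but countably many of them avoid $\mathcal E$. Since $\psi\circ\phi$ is bounded and Lipschitz, there is $C_1>0$ such that
$$
\operatorname{Re}\psi(\phi(\pm\nu))\le-1+C_1\operatorname{Re}\nu\qquad(\nu\in\Lambda_0).
$$
Put $b=c/(2C_1)$ and $\Phi_0=\phi\,e^{b\,\psi\circ\phi}$. Then $|\Phi_0(\pm\nu)|\le e^{c\operatorname{Re}\nu-b}$ on $\Lambda_0$.

By uniform continuity, we can fix a small $\epsilon>0$ such that $\Lambda_\epsilon$ avoids $\mathcal E$ and $\Phi=\Phi_0e^{\epsilon(\nu-1)^2}$ satisfies
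$$
|\Phi(\pm\nu)|\le e^{c\operatorname{Re}\nu-b/2}\qquad(\nu\in\Lambda_\epsilon).
$$
Since $|\Phi(1/2)|\ge\rho$, we can shrink $\Theta$ so that $|\Phi|\ge\rho e^{-b/4}$ on it. Lemma 5(i) and (4.6) now give
$$
\|p_k\|_*\,\rho^ke^{-bk/4}\le\rho^ke^{o(k)-bk/2}+Ce^{-\ell k}\|p_k\|_* .
$$
For $e^{-\ell}<\rho e^{-b/4}$, this forces $\|p_k\|_*\to0$ along the subsequence. That contradicts $\|p_k\|_*\ge|p_k(1)|=1$. ∎

### 4.4 The exact factors

**Theorem 8.** Let $d\ge1$ and assume Property 1. Fix $N,m_2,\dots,m_d$, and let $m=m_1\to\infty$. Assume that $\mathbf f$ converges in $L^2$ to a generic $f$. Run unrestarted GMRES from zero, with iterates $\mathbf u_k$ for the single-sided system and $\hat{\mathbf u}_k$ for the two-sided system. For every $k$, the limits
$$
R_k=\lim_{m\to\infty}\|\mathbf r_k\|_h,\qquad \hat R_k=\lim_{m\to\infty}\|\hat{\mathbf r}_k\|_h,
$$
$$
E_k=\lim_{m\to\infty}\|\mathbf u-\mathbf u_k\|_h,\qquad \hat E_k=\lim_{m\to\infty}\|\mathbf u-\mathbf P_r^{-1}\hat{\mathbf u}_k\|_h
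$$
exist. They satisfy:

(i) $\displaystyle\lim_{k\to\infty}R_k^{1/k}=\rho_{\rm OS}<\tfrac49\rho_{\rm TS}$;

(ii) $\displaystyle\limsup_{k\to\infty}E_k^{1/k}\le\rho_{\rm OS}\cot\frac{\pi(4-\beta)}{4(2+\beta)}\le\tfrac2\pi\rho_{\rm TS}$;

(iii) $\displaystyle\lim_{k\to\infty}\hat R_k^{1/k}=\lim_{k\to\infty}\hat E_k^{1/k}=\rho_{\rm TS}$.

**Proof.** Fix $k$. The squared norms in (2.2), multiplied by $h$, are quadratic forms on the polynomials of degree at most $k$. By Lemma 2, they converge to $\|p(X)r\|^2$ and $\|p(X)r\|_V^2$. Both limit forms are positive definite, by (4.2). Hence the minimizers subject to $p(1)=1$ converge to the minimizers $p_k,\hat p_k$ of the limit forms. Lemma 2 then gives
$$
R_k=\|p_k(X)r\|,\quad E_k=\|p_k(X)u\|,\quad \hat R_k=\|\hat p_k(X)r\|_V,\quad \hat E_k=\|\hat p_k(X)u\| .
$$
Lemma 4, Proposition 6 and (3.6) prove (i) and (ii).

Lemma 4 also gives $\limsup\hat R_k^{1/k}\le\rho_{\rm TS}$. Proposition 7 therefore gives $\liminf\hat E_k^{1/k}\ge\rho_{\rm TS}$. Finally, $\hat E_k\le C\hat R_k$, because $\mathcal A^{-1}\mathcal P$ is bounded on $V$. This proves (iii). ∎

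**Remark 2.** Under the assumptions of Theorem 8, the comparison (1.2) improves in the mesh limit to
$$
R_k\le C_q\,q^k\hat R_k\qquad\text{for every }q>\rho_{\rm OS}/\rho_{\rm TS}.
$$
Conversely, no estimate $\|\mathbf r_k\|_2\le Cq^k\|\hat{\mathbf r}_k\|_2$ with $q<\rho_{\rm OS}/\rho_{\rm TS}$ can hold uniformly in $m$ and $k$. Nor can an estimate $\|\mathbf r_k\|_2\le C\rho^k\|\mathbf r_0\|_2$ with $\rho<\rho_{\rm OS}$. By Remark 1, both obstructions already occur for source $1$ and initial value $0$, in every dimension.

## 5 Values of the convergence factors

The table evaluates the formulas of Theorem 8. The last column is the limiting ratio of single-sided to two-sided iteration counts as the residual tolerance tends to zero, after the mesh limit.

| $\beta$ | $\rho_{\rm TS}$ | $\rho_{\rm OS}$ | Single-sided error bound $\rho_{\rm OS}/\rho_*$ | $\log\rho_{\rm TS}/\log\rho_{\rm OS}$ |
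|---|---|---|---|---|
| 1.1 | 0.1701 | 0.0664 | 0.0735 | 0.65 |
| 1.5 | 0.1329 | 0.0394 | 0.0627 | 0.62 |
| 1.9 | 0.0363 | 0.0081 | 0.0180 | 0.69 |

The experiments in [1] use at most 257 points per spatial direction and show a saving of zero or one iteration. Theorem 8 does not specify how fine the grid must be before the limiting saving appears.

## 6 Conclusion

For generic data and refinement in one spatial direction, single-sided τ-preconditioned GMRES has a strictly smaller mesh-limit convergence factor than its two-sided counterpart. This holds both for the residual and for the Euclidean error. The two residual factors are exact and depend only on the fractional order in the refined direction. We have not determined whether $\rho_{\rm OS}$ remains valid uniformly over finite meshes or under simultaneous refinement of all grids.

## Appendix: Verification of Property 1

Parts (i) and (ii) are verified for the following schemes in the appendices of [1]. For (iii), we use $2\cos(\pi\beta/2)\Gamma(-\beta)=-1/\kappa$.

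**Fractional centered differences.** Solving the recurrence for the weights gives
$$
w_k=-\kappa\,\frac{\Gamma(k-\beta/2)}{\Gamma(k+1+\beta/2)}\sim-\kappa k^{-1-\beta}.
$$

**Shifted Grünwald scheme.** For $k\ge2$,
$$
w_k=-\kappa\,\frac{\Gamma(k+1-\beta)}{\Gamma(k+2)}\sim-\kappa k^{-1-\beta}.
$$

**The scheme in Appendix C of [1].** For $k\ge2$, the weight $w_k$ is the centered fourth difference of $k^{3-\beta}$, divided by $2\cos(\pi\beta/2)\Gamma(4-\beta)$. That difference is asymptotic to $\Gamma(4-\beta)k^{-1-\beta}/\Gamma(-\beta)$. Hence $w_k\sim-\kappa k^{-1-\beta}$.
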